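\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Rigidity of Solution Sets under Lower Exponent PLK Conditions\\ in Structured Nonsmooth and Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating minimization algorithm for $f(x)+Q(x,y)+g(y)$, with a smooth coupling $Q$, converges finitely or superlinearly under the Polyak-\L ojasiewicz-Kurdyka condition with an exponent $q<1/2$. We determine what this condition, imposed at the minimizers, says about the problem. If $f$ and $g$ are definable or weakly convex, it forces every connected component of the solution set to be a Cartesian product. This yields a necessary and sufficient calculus rule for exponents below $1/2$. For arbitrary lower semicontinuous $f$ and $g$, a second critical exponent appears: two minimizers joined by a rectifiable path of minimizers can always exchange their blocks if $q\le1/3$, and this fails for every $q>1/3$. Consequences are drawn for the algorithm and for noncooperative games.
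\end{abstract}

\section{Introduction}\label{sec:intro}

We study the minimizers of cost functions $L\colon\R^n\times\R^m\to\overline{\R}:=\R\cup\{\infty\}$ of the form
\begin{equation}\label{L}
L(x,y):=f(x)+Q(x,y)+g(y),
\end{equation}
where $f$ and $g$ may be nonsmooth and nonconvex, and the two blocks interact only through the smooth term $Q$. Regularized factorizations, feasibility problems, and two-player potential games fit this format. A standard method for \eqref{L} is the \emph{alternating minimization algorithm} of Attouch, Bolte, Redont, and Soubeyran \cite{ABRS}:
\begin{equation}\label{alg}
\begin{aligned}
x_{k+1}&\in\argmin_{u}\Big\{f(u)+Q(u,y_k)+\frac{1}{2\lambda_k}\|u-x_k\|^2\Big\},\\
y_{k+1}&\in\argmin_{v}\Big\{g(v)+Q(x_{k+1},v)+\frac{1}{2\mu_k}\|v-y_k\|^2\Big\}.
\end{aligned}
\end{equation}

Its speed is controlled by the exponent $q$ in the \emph{Polyak-\L ojasiewicz-Kurdyka (PLK) condition}. Finite termination for $q=0$ and linear convergence for $0<q\le1/2$ were obtained in \cite{ABRS}. Bento, Mordukhovich, Mota, and Soubeyran \cite{BMMS} showed that a \emph{lower exponent} $q<1/2$ gives finite or superlinear convergence; see \cite{BMMN,QP} for abstract descent methods. They also raised three questions \cite[Section~3]{BMMS}. When is a lower exponent consistent with the structure \eqref{L}? How is it computed from the pieces of $L$? Is the computed exponent the smallest one?

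For coupled sums, these questions are treated in \cite{BMMS} through examples. The closest general results known to us are the rule of Li and Pong \cite[Theorem~3.3]{LP} for $Q=0$, and the observation in \cite{BMMN} that lower exponents at local minimizers are inconsistent with a Lipschitz gradient, apart from the locally constant case. Rules for compositions, inf-projections, and symmetries are developed in \cite{JO,LP,YLP}. None of these results characterizes the lower exponents of \eqref{L}.

We answer the three questions at local minimizers, for definable and for weakly convex data, by proving that lower exponents make the solution set \emph{rigid}. Call two minimizers $(x,y)$ and $(x',y')$ \emph{interchangeable} if $(x,y')$ and $(x',y)$ are minimizers too. Suppose that $L$ has an exponent $q<1/2$ at all its minimizers.
\begin{itemize}
\item If $f$ and $g$ are definable (e.g., semialgebraic) or weakly convex, then \emph{every connected component of the solution set is a Cartesian product}. In the definable case, the solution set also belongs to a finite list that does not depend on $Q$ (Theorem~\ref{main}).
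\item If $f$ and $g$ are only lower semicontinuous, then minimizers joined by a rectifiable path of minimizers are interchangeable provided that $q\le1/3$. \emph{The value $1/3$ is sharp}, even for straight segments in $\R^2\times\R^2$ (Theorem~\ref{third}).
\end{itemize}
For definable or weakly convex data, rigidity leads to an exact calculus: $L$ has an exponent $q<1/2$ if and only if each block has this exponent when the other block is frozen at nearby solutions. In the weakly convex case, it also shows that \eqref{alg} with small stepsizes can have local order of convergence greater than one only where the solution set is locally a product.

Section~\ref{sec:plk} fixes the assumptions and recalls the PLK conditions. Section~\ref{sec:calc} proves a sum rule and reduces its converse to a geometric property of the solution set. Section~\ref{sec:main} establishes that property and finds its limits. Section~\ref{sec:appl} returns to the algorithm and to games.

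\section{Basic Assumptions and PLK Conditions}\label{sec:plk}

The following assumptions are in force throughout:
\[
(\mathcal H)\quad
\begin{cases}
f\colon\R^n\to\overline{\R}\text{ and }g\colon\R^m\to\overline{\R}\text{ are proper and lower semicontinuous (l.s.c.),}\\
Q\text{ is of class }\mathcal C^1,\text{ and }\nabla Q\text{ is Lipschitz continuous on bounded sets,}\\
S:=\argmin L\neq\emptyset,\text{ with the normalization }\min L=0.
\end{cases}
\]
The first two lines are those of \cite{ABRS,BMMS}. The set $S$ is closed. Our local statements also apply to \emph{local} minimizers, since we may add to $f$ and $g$ the indicator functions of small closed balls.

We write $\|\cdot\|$ and $\dist$ for the Euclidean norm and distance, and $\ell$ for a Lipschitz constant of $\nabla Q$ on the bounded region under consideration. The symbol $\partial$ denotes the \emph{limiting subdifferential}. Thus $\partial h(z)$ consists of the limits of regular (Fr\'echet) subgradients at points $z_k\to z$ with $h(z_k)\to h(z)$; see \cite{RW}. As shown in \cite[Section~2]{ABRS}, on $\dom L$ we have
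\begin{equation}\label{prod}
\partial L=\partial_xL\times\partial_yL,\qquad
\partial_xL(x,y)=\partial f(x)+\nabla_xQ(x,y),\quad
\partial_yL(x,y)=\partial g(y)+\nabla_yQ(x,y).
\end{equation}
Moreover, $f$ and $g$ cancel in mixed differences. Hence for $x,a\in\dom f$ and $y,b\in\dom g$,
\begin{equation}\label{cross}
\big|L(x,y)+L(a,b)-L(x,b)-L(a,y)\big|\le\ell\,\|x-a\|\,\|y-b\|.
\end{equation}

\begin{Definition}
Let $h\colon\R^d\to[0,\infty]$ be l.s.c.\ with $h(\bar z)=0$. Then $h$ satisfies the \textsc{PLK condition with exponent} $q\in[0,1)$ at $\bar z$ if there are $c,r,\eta>0$ such that
\begin{equation}\label{plk}
\dist\big(0,\partial h(z)\big)\ge c\,h(z)^q\quad\text{whenever }\|z-\bar z\|\le r\text{ and }0<h(z)<\eta.
\end{equation}
We then say that $h$ \emph{has exponent} $q$ at $\bar z$. Exponents $q\in[0,1/2)$ are called \textsc{lower exponents}.
\end{Definition}

The inequality goes back to Polyak \cite{Polyak} and \L ojasiewicz \cite{Loj}, and its o-minimal version to Kurdyka \cite{Kur}. The terminology is that of \cite{BMMN,BMMS}, except that we count $q=0$ as a lower exponent. An exponent at $\bar z$ remains valid at all nearby minimizers, and any larger number in $[0,1)$ is an exponent too.

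The next error bound is well known; cf.\ \cite{BDLM} and \cite[Fact~2.5]{JO}. We include the proof because we need uniform constants.

\begin{Lemma}\label{eb}
Let an l.s.c.\ function $h\colon\R^d\to[0,\infty]$ satisfy \eqref{plk} around some point $\bar z$, and put $\kappa:=2/(c(1-q))$. Then
\[
\dist\big(z,[h=0]\big)\le\kappa\,h(z)^{1-q}
\]
whenever $\|z-\bar z\|\le r/2$, $h(z)<\eta$, and $\kappa h(z)^{1-q}\le r/2$.
\end{Lemma}

\begin{proof}
Let $w$ minimize $h(\cdot)^{1-q}+\|\cdot-z\|/\kappa$. Then $h(w)\le h(z)$ and $\|w-z\|\le\kappa h(z)^{1-q}$, so it suffices to show that $h(w)=0$. Suppose not. For every $w'$ we have $h(w')^{1-q}\ge h(w)^{1-q}-\|w'-w\|/\kappa$. The convexity of $t\mapsto\max\{t,0\}^{1/(1-q)}$ gives
\[
h(w')\ge h(w)-\tfrac c2\,h(w)^q\,\|w'-w\|.
\]
By Fermat's rule and the sum rule, $\dist(0,\partial h(w))\le\frac c2h(w)^q$, contrary to \eqref{plk}.
\end{proof}

Two classes of problems play a special role below.

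\medskip\noindent
\textbf{Definable data.} Here $f$ and $g$ are definable in the same o-minimal structure on the real field, while nothing beyond $(\mathcal H)$ is asked of $Q$. We use the following facts from \cite[Section~4]{DM}.
\begin{itemize}
\item For every definable open set $U$, the set $U\cap\dom f$ has a \emph{stratification}. This is a finite partition into connected definable embedded $\mathcal C^2$ manifolds, called strata, on each of which $f$ is $\mathcal C^2$. If a stratum $M$ meets the closure of another stratum $M'$, then $M\subset\cl M'$ and $\dim M<\dim M'$.
\item Connected components of definable sets are path connected. Each point in the closure of a definable set is the limit of a continuous definable curve in that set.
\item A definable function on $(0,1)$ has constant sign near $0$ and has a limit in $[-\infty,\infty]$ at $0$.
\end{itemize}

\noindent
\textbf{Prox-regular problems.} Following \cite[Definition~13.27]{RW} with the subgradient $0$, we call $L$ \emph{prox-regular} at $\bar z\in S$ if there is $\rho>0$ such that
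\begin{equation}\label{pr}
L(z)\ge L(p)+\langle v,z-p\rangle-\frac\rho2\|z-p\|^2
\end{equation}
whenever $v\in\partial L(p)$ and the numbers $\|z-\bar z\|$, $\|p-\bar z\|$, $\|v\|$, $L(p)$ are sufficiently small. This holds at every minimizer if $f$ and $g$ are weakly convex.

\section{Calculus of PLK Exponents}\label{sec:calc}

For $z=(x,y)$ and $z'=(x',y')$, put
\[
z\diamond z':=(x,y').
\]
We say that $S$ is \emph{rectangular near} $\bar z\in S$ if $z\diamond z'\in S$ for all $z,z'\in S$ sufficiently close to $\bar z$. The blockwise information used in our calculus is as follows.

\begin{Definition}
The function $L$ satisfies the \textsc{partial PLK condition in $x$} with exponent $\alpha\in[0,1)$ at $\bar z=(\bar x,\bar y)\in S$ if there are $c,r,\eta>0$ such that
\[
\dist\big(0,\partial_xL(x,b)\big)\ge c\,L(x,b)^\alpha
\]
whenever $(a,b)\in S$, $\|(a,b)-\bar z\|\le r$, $\|x-\bar x\|\le r$, and $0<L(x,b)<\eta$. The \textsc{partial PLK condition in $y$} is defined symmetrically.
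\end{Definition}

The frozen block is always part of a solution. At an isolated minimizer, these are just the PLK conditions for the two functions $L(\cdot,\bar y)$ and $L(\bar x,\cdot)$. Our first result extends the separable rule of \cite{LP}, at minimizers, to coupled sums.

\begin{Theorem}\label{sum}
Let $L$ satisfy the partial PLK conditions in $x$ and $y$ at $\bar z\in S$ with exponents $\alpha$ and $\beta$. If $\alpha+\beta<1$, then $L$ has exponent $\max\{\alpha,\beta\}$ at $\bar z$.
\end{Theorem}

\begin{proof}
Take $z=(x,y)$ close to $\bar z$ with $L(z)>0$ small, and let $(a,b)$ be a nearest point to $z$ in $S$. Then $a$ is a nearest point to $x$ in $[L(\cdot,b)=0]$, and $b$ is a nearest point to $y$ in $[L(a,\cdot)=0]$. Put
\[
w:=\max\{L(x,b),L(a,y)\}.
\]
This number is small by \eqref{cross}. Lemma~\ref{eb}, applied to $L(\cdot,b)$ and $L(a,\cdot)$, gives
\[
\|x-a\|\le\kappa w^{1-\alpha},\qquad\|y-b\|\le\kappa w^{1-\beta},
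\]
with $\kappa$ independent of $z$. Since $2-\alpha-\beta>1$, it follows from \eqref{cross} that
\[
0<L(z)\le2w+\ell\kappa^2w^{2-\alpha-\beta}\le3w.
\]
If $w=L(x,b)$, then \eqref{prod} and $1-\beta>\alpha$ yield
\[
\dist\big(0,\partial L(z)\big)\ge\dist\big(0,\partial_xL(x,b)\big)-\ell\|y-b\|\ge cw^\alpha-\ell\kappa w^{1-\beta}\ge\tfrac c2w^\alpha.
\]
If $w=L(a,y)$, the same argument gives the lower bound $\frac c2w^\beta$. In both cases, $\dist(0,\partial L(z))\ge\frac c2(L(z)/3)^{\max\{\alpha,\beta\}}$.
\end{proof}

Whether this rule gives the smallest exponent depends on the shape of $S$.

\begin{Theorem}\label{conv}
Let $L$ have an exponent $q<1/2$ at $\bar z\in S$, and let $S$ be rectangular near $\bar z$. Then both partial PLK conditions hold at $\bar z$ with exponent $q$.
\end{Theorem}

\begin{proof}
Take $(a,b)\in S$ close to $\bar z$ and $x$ close to $\bar x$, with $w:=L(x,b)>0$ small. By Lemma~\ref{eb}, there is $(a',b')\in S$ within distance $\kappa w^{1-q}$ of $(x,b)$. Rectangularity gives $(a',b)\in S$, and so $0\in\partial_yL(a',b)$. By \eqref{prod}, $\dist(0,\partial_yL(x,b))\le\ell\kappa w^{1-q}$. Therefore
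\[
\dist\big(0,\partial_xL(x,b)\big)\ge cw^q-\ell\kappa w^{1-q}\ge\tfrac c2w^q.
\]
The condition in $y$ is obtained symmetrically.
\end{proof}

\begin{Example}
Let $L(x,y)=|x|^{p_1}+Q(x,y)+|y|^{p_2}$, where $p_1,p_2\in[1,2)$, $Q(0)=0$, and $\nabla Q(0)=0$. The origin is an isolated local minimizer, and the smallest partial exponents there are $1-1/p_1$ and $1-1/p_2$. By the two theorems above, the smallest exponent of $L$ is $1-1/\max\{p_1,p_2\}$, whatever $Q$ is. This gives $1/3$ and $0$ for the two functions with the coupling $|x-y|^2$ examined in \cite[Section~3]{BMMS}.
\end{Example}

The strict inequality in Theorem~\ref{sum} cannot be relaxed.

\begin{Example}
Given $\alpha,\beta>0$ with $\alpha+\beta=1$, and $k>1/\alpha$, let
\[
L(x,y):=\beta|x|^{1/\beta}-xy+\alpha|y|^{1/\alpha}+|y|^k.
\]
Young's inequality shows that $S=\{0\}$. The partial exponents are $\alpha$ and $\beta$. On the curve $x=y^{\beta/\alpha}$, $y>0$, we have $L=y^k$ and $\nabla L=(0,ky^{k-1})$. Hence $L$ has no exponent below $1-1/k$, which can be arbitrarily close to $1$.
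\end{Example}

\section{Main Results}\label{sec:main}

We now show that the rectangularity assumed in Theorem~\ref{conv} is itself a consequence of the lower exponent. It is convenient to use the norm
\[
|(x,y)|:=\max\{\|x\|,\|y\|\}.
\]
We write $d(\cdot,S)$ for the associated distance and $\B(z,r)$ for its closed balls. These balls are stable under $\diamond$. Three lemmas precede the theorems. The first says that nearby minimizers are almost interchangeable.

\begin{Lemma}\label{swap}
Let $L$ have an exponent $q\in(0,1/2)$ at $\bar z\in S$, and put $\gamma:=(1-q)/q>1$. Then there is $K>0$ such that
\begin{equation}\label{almost}
d(z\diamond z',S)\le K|z-z'|^\gamma\quad\text{for all }z,z'\in S\text{ close to }\bar z.
\end{equation}
If $L$ has exponent $0$ at $\bar z$, then $S$ is rectangular near $\bar z$.
\end{Lemma}

\begin{proof}
Write $z=(x,y)$ and $z'=(x',y')$. By \eqref{cross}, the value $L(x,y')\le\ell|z-z'|^2$ is small. Fermat's rule at $z$ and $z'$ gives $-\nabla_xQ(z)\in\partial f(x)$ and $-\nabla_yQ(z')\in\partial g(y')$. By \eqref{prod},
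\[
\big(\nabla_xQ(x,y')-\nabla_xQ(x,y),\ \nabla_yQ(x,y')-\nabla_yQ(x',y')\big)\in\partial L(x,y').
\]
This vector has norm at most $\ell\|z-z'\|$. Hence either $L(x,y')=0$ or $cL(x,y')^q\le\ell\|z-z'\|$. For $q=0$, the second alternative is impossible near $\bar z$. For $q>0$, Lemma~\ref{eb} turns it into \eqref{almost}.
\end{proof}

The second lemma transports a block along a chain. About $N^2/2$ exchanges are made, but the errors add up only $N$ times.

\begin{Lemma}\label{chain}
Let $z_0,\dots,z_N\in S\cap\B(z^\circ,r)$ satisfy $|z_{i+1}-z_i|\le h$. Let $\varepsilon\ge0$ be such that $2N\varepsilon\le h$ and
\[
d(w\diamond w',S)\le\varepsilon\quad\text{for all }w,w'\in S\cap\B(z^\circ,r+h)\text{ with }|w-w'|\le2h.
\]
Then $d(z_0\diamond z_N,S)\le N\varepsilon$.
\end{Lemma}

\begin{proof}
By induction on $j-i$, we construct points $w_{i,j}\in S$, $0\le i\le j\le N$, with
\[
|w_{i,j}-z_i\diamond z_j|\le(j-i)\varepsilon.
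\]
Put $w_{i,i}:=z_i$. For $i<j$, the points $w_{i,j-1}$ and $w_{i+1,j}$ lie in $\B(z^\circ,r+h)$, and
\[
|w_{i,j-1}-w_{i+1,j}|\le|z_i\diamond z_{j-1}-z_{i+1}\diamond z_j|+2N\varepsilon\le2h.
\]
Thus some $w_{i,j}\in S$ lies within $\varepsilon$ of $w_{i,j-1}\diamond w_{i+1,j}$. Each block of the latter point is within $(j-i-1)\varepsilon$ of the corresponding block of $z_i\diamond z_j$. This completes the induction.
\end{proof}

The third lemma applies the inconsistency phenomenon of \cite{BMMN} stratum by stratum.

\begin{Lemma}\label{strata}
Let $f$ and $g$ be definable. Let $U\subset\R^n$ and $V\subset\R^m$ be definable open sets such that $L$ has a lower exponent at every point of $S\cap(U\times V)$. Fix stratifications of $U\cap\dom f$ and $V\cap\dom g$. Then $S\cap(U\times V)$ is a union of products of strata.
\end{Lemma}

\begin{proof}
The products of strata form a stratification of $(U\times V)\cap\dom L$ for the function $f(x)+g(y)$. Suppose that some of them meet $S$ without being contained in $S$, and let $P$ be one of largest dimension among these. Since $P$ is connected and $S$ is closed, some $z\in S\cap P$ is a limit of points of $P\setminus S$.

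We claim that $S\subset P$ near $z$. Otherwise $z\in\cl(S\cap P')$ for another product $P'$. Then $\dim P'>\dim P$, and so $P'\subset S$. This gives $P\subset\cl P'\subset S$, a contradiction.

Take $w\in P\setminus S$ close to $z$, and let $w'$ be a nearest point to $w$ in $S$. By the claim, $w'\in P$. In a $\mathcal C^2$ chart of $P$ around $z$, the function $L$ has a Lipschitz gradient, which vanishes at the minimizer $w'$. Hence $L(w)\le C\|w-w'\|^2$ with $C$ independent of $w$. Lemma~\ref{eb} gives
\[
0<\|w-w'\|\le\kappa C^{1-q}\|w-w'\|^{2-2q}.
\]
Since $2-2q>1$, this is impossible as $w\to z$.
\end{proof}

Here is the rigidity theorem, together with the exact calculus that it implies.

\begin{Theorem}\label{main}
Let $\bar z\in S$. Suppose that $f$ and $g$ are definable, or that $L$ is prox-regular at $\bar z$.

\textup{\textbf{(i)}} If $L$ has a lower exponent at $\bar z$, then $S$ is rectangular near $\bar z$.

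\textup{\textbf{(ii)}} For each $q\in[0,1/2)$, the function $L$ has exponent $q$ at $\bar z$ if and only if both partial PLK conditions hold at $\bar z$ with exponent $q$.

\textup{\textbf{(iii)}} If the standing hypothesis of this theorem and the hypothesis of \textup{(i)} hold at every $\bar z\in S$, then every connected component of $S$ is a product $A\times B$ with $A\subset\R^n$ and $B\subset\R^m$. In the definable case, $S$ also belongs to a finite family of sets that depends only on $f$ and $g$.
\end{Theorem}

\begin{proof}
In (i), we may increase the exponent and assume that $q\in(0,1/2)$, so that \eqref{almost} holds.

\medskip\noindent
\textbf{(i) Definable case.} Apply Lemma~\ref{strata} to small open balls $U\ni\bar x$ and $V\ni\bar y$. Let $M_i\times N_i$, $i\in I$, be the products of strata that are contained in $S$ and have $\bar z$ in their closure. They cover $S$ near $\bar z$.

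Suppose that $S$ is not rectangular near $\bar z$. Then for some $i',i''\in I$ the product $M_{i'}\times N_{i''}$ is not contained in $S$, and hence is disjoint from $S$. Choose continuous definable curves $a(s)\in M_{i'}$ and $b(t)\in N_{i''}$ that tend to $\bar x$ and $\bar y$ as $s,t\downarrow0$. Put
\[
\alpha_i(s):=\dist(a(s),M_i),\qquad\beta_i(t):=\dist(b(t),N_i),\qquad i\in I.
\]
These functions are continuous and definable, and they tend to $0$. We regard them as germs at $0$, which are totally ordered. For small $s,t>0$,
\begin{equation}\label{minmax}
0<d\big((a(s),b(t)),S\big)=\min_{i\in I}\max\{\alpha_i(s),\beta_i(t)\}.
\end{equation}

The set $I_0:=\{i\mid\alpha_i=0\}$ contains $i'$. Choose $i_1\in I_0$ with the smallest germ $\beta_{i_1}$. It is positive by \eqref{minmax}. The set
\[
J:=\{i\in I\mid\beta_i(t)/\beta_{i_1}(t)\to0\}
\]
contains $i''$ and is disjoint from $I_0$. Choose $i_2\in J$ with the smallest germ $\alpha_{i_2}$, which is therefore positive. By the intermediate value theorem, there are $s_k,t_k\to0$ with
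\[
\alpha_{i_2}(s_k)=\beta_{i_1}(t_k)=:\delta_k>0.
\]
Put $p_k:=(a(s_k),b(t_k))$. For $i\in J$, we have $\alpha_i(s_k)\ge\delta_k$ when $k$ is large. For $i\notin J$, the ratio $\beta_i/\beta_{i_1}$ has a limit in $(0,\infty]$. Hence \eqref{minmax} gives $d(p_k,S)\ge c_0\delta_k$ for some $c_0>0$ and all large $k$.

On the other hand, project $p_k$ blockwise onto $\cl M_{i_1}\times\cl N_{i_1}$ and onto $\cl M_{i_2}\times\cl N_{i_2}$. This produces points $z_k,z_k'\in S$ within $\delta_k$ of $p_k$. The first block of $z_k$ equals $a(s_k)$, and the second block of $z'_k$ is within $o(\delta_k)$ of $b(t_k)$. By \eqref{almost},
\[
d(p_k,S)\le|p_k-z_k\diamond z_k'|+K(2\delta_k)^\gamma=o(\delta_k),
\]
which is a contradiction.

\medskip\noindent
\textbf{(i) Prox-regular case.} Fix $\theta\in(1/2,1)$ with $2\theta^\gamma<1$. We first show that for all $z,z'\in S$ close to $\bar z$,
\begin{equation}\label{mid}
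\text{there is }w\in S\text{ with }\max\{|w-z|,|w-z'|\}\le\theta|z-z'|.
\end{equation}
Put $\hat z:=(z+z')/2$ and $\delta:=\|z-z'\|$. For a fixed $\tau>0$, let $p$ minimize $L+\|\cdot-\hat z\|^2/(2\tau)$. Comparison with $z$ gives $\|p-\hat z\|\le\delta/2$ and $L(p)\le\delta^2/(8\tau)$. Also $v:=(\hat z-p)/\tau\in\partial L(p)$. Thus \eqref{pr} applies when $z,z'$ are close to $\bar z$. Averaging it over $z$ and $z'$, we get
\[
L(p)+\frac{\|\hat z-p\|^2}{\tau}\le\frac\rho2\Big(\|\hat z-p\|^2+\frac{\delta^2}4\Big)\le\frac{\rho\delta^2}4.
\]
Together with Lemma~\ref{eb}, this yields
\[
\dist(\hat z,S)\le\tfrac12\sqrt{\rho\tau}\,\delta+\kappa(\rho\delta^2/4)^{1-q}.
\]
Since $2-2q>1$, we obtain \eqref{mid} by choosing first $\tau$ and then the neighborhood small.

Now put $R:=1/(1-\theta)$, and fix an integer $j\ge1$ with
\[
\theta^j\le\tfrac14,\qquad2^\gamma(2\theta^\gamma)^j\le\tfrac12.
\]
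Choose $r>0$ so that \eqref{almost} and \eqref{mid} hold on $\B(\bar z,r)$ and $2^{j+1+\gamma}Kr^{\gamma-1}\le1$. Call a pair of points $z,z'\in S$ \emph{admissible} if
\[
|z-\bar z|+(2R+1)|z-z'|\le r.
\]
Let $K_*\in[0,K]$ be the best constant in \eqref{almost} over admissible pairs.

Take an admissible pair and put $D:=|z-z'|$. Inserting the points provided by \eqref{mid} in $j$ successive rounds, we obtain a chain in $S$ from $z$ to $z'$ with $N=2^j$ steps of size at most $h:=\theta^jD$. All its points lie within $(1+\theta+\theta^2+\cdots)D=RD$ of $z$, so \eqref{mid} remains applicable in each round. Any pair $w,w'\in S\cap\B(z,RD+h)$ with $|w-w'|\le2h$ is admissible, because
\[
RD+h+2(2R+1)h\le(2R+1)D.
\]
The number $\varepsilon:=K_*(2h)^\gamma$ satisfies $2N\varepsilon\le h$ by the choice of $r$. Lemma~\ref{chain} gives
\[
d(z\diamond z',S)\le2^jK_*(2\theta^jD)^\gamma\le\tfrac12K_*D^\gamma.
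\]
Hence $K_*\le K_*/2$, that is, $K_*=0$. All pairs close enough to $\bar z$ are admissible, which proves (i).

\medskip\noindent
\textbf{(ii)} The ``if'' part is Theorem~\ref{sum} with $\alpha=\beta=q$. The ``only if'' part follows from (i) and Theorem~\ref{conv}.

\medskip\noindent
\textbf{(iii)} In the definable case, Lemma~\ref{strata} with $U=\R^n$ and $V=\R^m$ shows that $S$ is a union of products of strata chosen independently of $Q$. This gives the finite family. It also shows that $S$ is definable, so its components are path connected.

In the prox-regular case, iterate \eqref{mid} indefinitely, starting from two points of $S$ close to $\bar z$. The resulting polygonal paths, parametrized dyadically, converge uniformly to a path in $S$. Thus the path components are open in $S$, and again they coincide with the components.

Let $z,z'$ belong to a component $C$, and join them by a path in $S\cap\B(0,r)$ for some $r$. By (i) and compactness, there is $h\in(0,1]$ such that $w\diamond w'\in S$ for all $w,w'\in S\cap\B(0,r+1)$ with $|w-w'|\le2h$. Take a chain along the path with steps at most $h$. Lemma~\ref{chain} with $\varepsilon=0$ gives $z\diamond z'\in S$. So if $A$ and $B$ are the projections of $C$, then $C\subset A\times B\subset S$. Since $A\times B$ is connected, it equals $C$.
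\end{proof}

By (ii), the infimum of the exponents of $L$ equals the larger of the two partial infima as soon as either of these quantities is below $1/2$. By Lemma~\ref{swap}, assertions (i) and (ii) with $q=0$ need no assumption beyond $(\mathcal H)$. The self-improvement of $K_*$ above is in the spirit of the sewing lemma \cite{FP}.

\begin{Example}\label{half}
The bound $q<1/2$ is sharp. The convex function $(x-y)^2$ has exponent $1/2$, and its solution set is the diagonal. A single point without a lower exponent can destroy the product structure. Indeed, let $L(x,y)=xy$ on $[0,1]^2$ and $L=\infty$ elsewhere. Then $S$ is the union of two adjacent edges. The function $L$ has exponent $1/2$ at the origin and exponent $0$ at all other minimizers.
\end{Example}

Without definability or prox-regularity, the threshold moves from $1/2$ to $1/3$.

\begin{Theorem}\label{third}
\textup{\textbf{(i)}} Assume only $(\mathcal H)$, and let $L$ have an exponent $q\le1/3$ at every point of $S$. Then any two minimizers joined by a rectifiable path in $S$ are interchangeable.

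\textup{\textbf{(ii)}} For every $q\in(1/3,1/2)$, there is a function $L$ on $\R^2\times\R^2$ satisfying $(\mathcal H)$, with $f=g$ and $Q\in\mathcal C^2$, such that
\begin{equation}\label{global}
\dist\big(0,\partial L(z)\big)\ge\tfrac13L(z)^q\quad\text{for all }z\in\dom L,
\end{equation}
while $S$ contains a line segment whose endpoints are not interchangeable.
\end{Theorem}

\begin{proof}
\textbf{(i)} We may take $q=1/3$, so that $\gamma=2$. Let $(a,b)\colon[0,t_1]\to S\cap\B(0,r)$ be a parametrization of the path that is $1$-Lipschitz for $|\cdot|$. By Lemma~\ref{swap} and compactness, there is $K>0$ such that
\[
d(w\diamond w',S)\le K|w-w'|^2\quad\text{for all }w,w'\in S\cap\B(0,r+1)\text{ with }|w-w'|\text{ small}.
\]
Put $\delta:=1/(8K)$. Consider any $1$-Lipschitz path $p\colon[0,\tau]\to S\cap\B(0,r)$ with $\tau\le\delta$. For large $N$, apply Lemma~\ref{chain} to the points $p(i\tau/N)$ with $h=\tau/N$ and $\varepsilon=4Kh^2$. This is allowed because $2N\varepsilon=8K\tau h\le h$. We get $d(p(0)\diamond p(\tau),S)\le4K\tau^2/N$. Letting $N\to\infty$ gives
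\begin{equation}\label{short}
p(0)\diamond p(\tau)\in S.
\end{equation}

We show by induction on $k$ that $(a(s),b(t))\in S$ whenever $0\le t-s\le k\delta$. This is clear for $k=0$. Suppose that it holds for $k$, and let $t-s=k\delta+\tau$ with $0<\tau\le\delta$. The path
\[
p(\sigma):=\big(a(s+\sigma),\,b(s+k\delta+\sigma)\big),\qquad0\le\sigma\le\tau,
\]
is $1$-Lipschitz and lies in $S\cap\B(0,r)$. By \eqref{short}, $(a(s),b(t))\in S$. In particular, $(a(0),b(t_1))\in S$. Reversing the path completes the proof of (i).

\medskip\noindent
\textbf{(ii)} Put $\nu:=1/q-2\in(0,1)$. Each block will be confined to a binary tree whose branches accumulate on a line. The coupling will come from a differential equation with a solution that leaves $0$, which is possible because $\nu<1$.

\smallskip\noindent
\emph{Step 1: the tree.} For $h\in\{2^j\mid j\in\Z\}$ and $u\in[h,2h]$, define
\[
\Lambda(u):=2h\Z\cup(2h\Z+u).
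\]
The definitions agree at the dyadic points, where $\Lambda(h)=h\Z$. Put $\Lambda(0):=\R$ and
\[
\mathcal T:=\{(s,u)\mid u\ge0,\ s\in\Lambda(u)\}.
\]
The set $\mathcal T$ is closed. Between the heights $h$ and $2h$, it consists of segments with $ds/du\in\{0,1\}$, whose lower ends fill $h\Z$ and whose upper ends fill $2h\Z$. Consequently, each $(s,u)\in\mathcal T$ lies on a \emph{branch}, by which we mean a $1$-Lipschitz function $\sigma\colon[0,\infty)\to\R$ with $\sigma(u)=s$ and $\sigma(u')\in\Lambda(u')$ for all $u'\ge0$. For $u>0$, follow the segments up and down. For $u=0$, approximate $s$ by points of $\Lambda(2^{-k})$ and use the Arzel\`a--Ascoli theorem.

Hence $\Lambda$ is $1$-Lipschitz in the Hausdorff distance. Define
\[
\chi(w,u):=\min\big\{1,\ \dist\big(w,\Lambda(u)-\Lambda(u)\big)\big\}\quad\text{for }u\ge0,
\]
and $\chi(w,u):=0$ for $u<0$. Then
\begin{equation}\label{chi}
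|\chi(w,u)-\chi(w',u')|\le|w-w'|+2|u-u'|.
\end{equation}

\smallskip\noindent
\emph{Step 2: the differential equation.} By Peano's theorem, there is a $\mathcal C^1$ function $\psi\colon\R\to\R$ with
\[
\psi'(w)=\tfrac14\,\chi\big(w,\psi(w)\big)^\nu,\qquad\psi(0)=1.
\]
It is nondecreasing and $\frac14$-Lipschitz. It is also nonnegative, because $\psi'=0$ wherever $\psi<0$. We claim that $\psi(w)\to\infty$ as $w\to\infty$, and that
\begin{equation}\label{zero}
[\psi=0]=(-\infty,w_*]\quad\text{for some }w_*\in\R.
\end{equation}

Let $h$ be dyadic, and consider an interval of length $h$ on which $h\le\psi\le2h$. There
\[
\chi\big(w,\psi(w)\big)=\min\Big\{1,\ \min_{e\in\{0,1,-1\}}\dist\big(w+e\psi(w),2h\Z\big)\Big\}.
\]
Each function $w+e\psi(w)$ has derivative in $[3/4,5/4]$. On our interval, it therefore comes within $h/16$ of at most one point of $2h\Z$, and it does so on a set of measure at most $h/6$. Thus $\chi(w,\psi(w))\ge\min\{1,h/16\}$ on at least half of the interval, and $\psi$ increases on the interval by at least $\frac h8\min\{1,h/16\}^\nu$.

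It follows that each interval $[h\le\psi\le2h]$ is bounded, so $\psi\to\infty$. For $h\le1$, the length of this interval is at most $h+128h^{1-\nu}$. Since $\nu<1$, these lengths are summable over $h=2^{-j}$, $j\ge1$. Hence the interval $[0<\psi\le1]$ is bounded, which proves \eqref{zero}.

\smallskip\noindent
\emph{Step 3: the cost function.} Let $\Phi(w):=\int_{w_*}^w\psi$, a convex $\mathcal C^2$ function, and let $F$ be its Fenchel conjugate. Then $\dom F=[0,\infty)$, and $\partial F(u)=\psi^{-1}(u)$ is a nonempty closed interval for each $u\ge0$. For $x=(s,u)$ and $y=(t,v)$, set
\[
f(x)=g(x):=\begin{cases}F(u)&\text{if }x\in\mathcal T,\\ \infty&\text{otherwise,}\end{cases}
\qquad Q(x,y):=2\Phi(t-s)-(u+v)(t-s).
\]
On $\mathcal T\times\mathcal T$, with $w:=t-s$, we have
\[
L=D(u,w)+D(v,w),\qquad D(u,w):=F(u)+\Phi(w)-uw\ge0.
\]
Since $D(u,w)=0$ exactly when $u=\psi(w)$,
\[
S=\{(x,y)\in\mathcal T\times\mathcal T\mid u=v=\psi(t-s)\}.
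\]
By \eqref{zero}, the segment $\big((\tau,0),(\tau+w_*,0)\big)$, $0\le\tau\le1$, lies in $S$, whereas $\big((0,0),(1+w_*,0)\big)\notin S$.

\smallskip\noindent
\emph{Step 4: the PLK inequality.} Fix $z\in\mathcal T\times\mathcal T$ with $L(z)>0$. Let $\xi\in\psi^{-1}(u)$ and $\zeta\in\psi^{-1}(v)$ be the points nearest to $w$, and put
\[
\delta:=\max\{|w-\xi|,|w-\zeta|\}>0.
\]
Then $|u-\psi(w)|\le\delta/4$ and $|v-\psi(w)|\le\delta/4$. So both $s$ and $t$ lie within $\delta/4$ of $\Lambda(\psi(w))$, which gives $\chi(w,\psi(w))\le\delta/2$. By \eqref{chi}, for $|w'-w|\le\delta$ we have $\chi(w',\psi(w'))\le2\delta$, and hence $\Phi''(w')\le\delta^\nu$. Therefore
\[
D(u,w)=\Phi(w)-\Phi(\xi)-\Phi'(\xi)(w-\xi)\le\tfrac12\delta^{2+\nu}.
\]
The same bound holds for $D(v,w)$, so
\begin{equation}\label{upper}
L(z)\le\delta^{2+\nu}=\delta^{1/q}.
\end{equation}

Suppose that $\delta=|w-\xi|$; in the other case, we move $y$ instead of $x$. Put $e:=\operatorname{sign}(w-\xi)$. The point $\xi$ is the endpoint of $\partial F(u)$ facing $w$. Hence the directional derivative is $F'(u;e)=e\xi$, and $u>0$ if $e=-1$. For small $\tau>0$, move $x$ along a branch to the height $u+e\tau$. This displaces $z$ by at most $\sqrt2\,\tau$ and changes $w$ by at most $\tau$. The change in $L$ is at most
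\[
e(\xi-w)\tau+|2\psi(w)-u-v|\,\tau+o(\tau)\le-\tfrac12\delta\tau+o(\tau).
\]
Thus every regular subgradient of $L$ at $z$ has norm at least $\delta/(2\sqrt2)$, which is at least $\frac13L(z)^q$ by \eqref{upper}. This bound passes to limiting subgradients and proves \eqref{global}.
\end{proof}

Rectifiability cannot be dropped from Theorem~\ref{third}(i), however small $q>0$ is. The following example is in the spirit of Whitney's function that is not constant on a connected set of critical points \cite{Whitney}. It distributes scales among coordinates as in Assouad's embedding \cite{Assouad}.

\begin{Example}
Fix $q\in(0,1/2)$. We construct $L$ with exponent $q$ at all minimizers such that $S$ is an arc in which no two distinct points are interchangeable. Identify $\R^{2N}$ with $\mathbb C^N$, and let $e_j$ be the basis vector with index $j$ modulo $N$. For $t\in[0,1]$, put
\[
a(t):=\sum_{j\ge0}2^{-qj}\,\mathrm e^{\mathrm i2^jt}e_j,\qquad b(t):=\sum_{k\ge0}2^{-(1-q)k}\,\mathrm e^{\mathrm i2^kt}e_k.
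\]
For $\delta:=|t-s|>0$, let $m_j:=\min\{1,2^j\delta\}$ and $j_0:=\log_2(1/\delta)$. Then
\begin{equation}\label{lac}
2^{-qj}m_j\le\delta^q2^{-q|j-j_0|},\qquad2^{-(1-q)k}m_k\le\delta^{1-q}2^{-q|k-j_0|}.
\end{equation}
In particular, $\|b(t)-b(s)\|\le C\delta^{1-q}$, where $C$ denotes constants depending only on $q$. Define the integral $E(s,t)=\int_s^t\langle a(\tau)-a(s),db(\tau)\rangle$ termwise:
\[
E(s,t):=\sum_{j\equiv k\ (\mathrm{mod}\,N)}2^{-qj-(1-q)k}E_{jk},\qquad
E_{jk}:=\operatorname{Re}\int_s^t\big(\mathrm e^{-\mathrm i2^j\tau}-\mathrm e^{-\mathrm i2^js}\big)\,d\mathrm e^{\mathrm i2^k\tau}.
\]
We have $E_{jj}=1-\cos(2^j\delta)$ and $|E_{jk}|\le6m_jm_k$. For $j\ne k$, this bound follows by a direct estimate if $2^k\delta\le1$, by integration by parts if $2^j\delta\le1$, and otherwise by computing the integral and using $|2^k-2^j|\ge2^{k-1}$.

By \eqref{lac}, the series converges absolutely and $|E(s,t)|\le C\delta$. Its off-diagonal terms have $|j-k|\ge N$, so their absolute values sum to at most $C2^{-qN/2}\delta$. Its diagonal terms are nonnegative, and the one with $2^j\delta\in[1,2)$ is at least $\delta/5$. For $N$ large and $p:=1/(1-q)$, we conclude that
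\begin{equation}\label{E}
E(s,t)\ge\delta/10\ge c\,\|b(t)-b(s)\|^p\quad\text{with some }c>0.
\end{equation}

Put $\varphi(t):=E(0,t)+\langle a(0),b(t)\rangle$. Passing to the limit from partial sums gives
\[
\varphi(t)-\varphi(s)-\langle a(s),b(t)-b(s)\rangle=E(s,t).
\]
Thus $\varphi$ is continuous. Also $\langle a(t)-a(s),b(t)-b(s)\rangle=E(s,t)+E(t,s)>0$, so $a$ and $b$ are injective. Let $Q(x,y):=-\langle x,y\rangle$, let $f(a(s)):=\langle a(s),b(s)\rangle-\varphi(s)$ with $f:=\infty$ off $a([0,1])$, and let
\[
g(y):=\max_{s\in[0,1]}\big\{\varphi(s)+\langle a(s),y-b(s)\rangle+c\|y-b(s)\|^p\big\}.
\]
The function $g$ is convex, and $g(b(t))=\varphi(t)$ by \eqref{E}. Hence $L(a(s),b(s))=0$ and $L(a(s),y)\ge c\|y-b(s)\|^p$, so $S=\{(a(s),b(s))\mid s\in[0,1]\}$. For $v\in\partial_yL(a(s),y)$, convexity gives
\[
L(a(s),y)\le\|v\|\,\|y-b(s)\|\le\|v\|\big(L(a(s),y)/c\big)^{1-q}.
\]
By \eqref{prod}, this yields the PLK condition with exponent $q$.
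\end{Example}

\section{Applications to Alternating Minimization and Noncooperative Games}\label{sec:appl}

Lower exponents are used in \cite{BMMS} as a sufficient condition for fast convergence. For weakly convex problems, they are also necessary for a local order of convergence greater than one. Rigidity is therefore a restriction on the algorithm itself.

\begin{Theorem}
Let $f+\frac\rho2\|\cdot\|^2$ and $g+\frac\rho2\|\cdot\|^2$ be convex for some $\rho>0$, and let $\nabla Q$ be globally $\ell$-Lipschitz. Let $T$ be the map defined by one sweep of \eqref{alg} with stepsizes $\lambda,\mu\in(0,1/(\rho+\ell))$. Suppose that for some $C>0$ and $\gamma>1$,
\[
\dist(Tz,S)\le C\dist(z,S)^\gamma\quad\text{for all }z\in\R^n\times\R^m\text{ near }\bar z\in S.
\]
Then $L$ has exponent $1/(1+\gamma)$ at $\bar z$, and $S$ is rectangular near $\bar z$. If this happens at every $\bar z\in S$, then each component of $S$ is a Cartesian product.
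\end{Theorem}

\begin{proof}
Both subproblems in \eqref{alg} are strongly convex, so their solutions are characterized by stationarity. Take $z'=(x',y')$ close to $\bar z$ and $v=(v_x,v_y)\in\partial L(z')$. To verify \eqref{plk}, it is enough to consider small $\|v\|$. Define $z=(x,y)$ by
\[
y:=y'+\mu v_y,\qquad x:=x'+\lambda\big(v_x+\nabla_xQ(x',y)-\nabla_xQ(x',y')\big).
\]
By \eqref{prod}, $Tz=z'$. Moreover, $\|z-z'\|\le C_1\|v\|$. Thus $\delta:=\dist(z',S)$ satisfies $\delta\le C(\delta+C_1\|v\|)^\gamma$. Since $\delta$ is small and $\gamma>1$, we get $\delta\le C_2\|v\|^\gamma$. The weak convexity of $L$ now gives
\[
L(z')\le\|v\|\delta+\tfrac12(\rho+\ell)\delta^2\le C_3\|v\|^{1+\gamma}.
\]
This proves the first assertion, and the others follow from Theorem~\ref{main}.
\end{proof}

The function $L$ is a potential for the game in which the players' costs are $f(x)+Q(x,y)$ and $g(y)+Q(x,y)$. Its minimizers are Nash equilibria, and \eqref{alg} describes alternating play with costs to move. In \cite[Section~5]{BMMS}, finite termination is attributed to the sharpness of each player's payoff in that player's own action, although the hypothesis used there concerns $L$ jointly. Theorem~\ref{sum} justifies this reading. Combined with the rates in \cite{ABRS,BMMS}, it shows that play converging to $\bar z\in S$, with stepsizes bounded and bounded away from zero, stops after finitely many moves if both partial exponents are $0$. If both are below $1/2$, play stops or its values converge superlinearly.

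Theorem~\ref{main}(iii) adds that the equilibria in one component of $S$ are interchangeable in the sense of Nash \cite{Nash}. Once the component is known, each player can choose an action in it without coordinating with the other. For finite games, a related fact is that strict equilibrium sets are finite unions of products of faces \cite{BS}. Example~\ref{half} shows that such a union can be connected without being a single product.

A potential is not essential for Theorem~\ref{third}(i). Give the players different couplings $Q_1$ and $Q_2$ as in $(\mathcal H)$, and put
\[
G(x,y):=\big(\partial f(x)+\nabla_xQ_1(x,y)\big)\times\big(\partial g(y)+\nabla_yQ_2(x,y)\big).
\]
Suppose that the set $\mathcal E:=G^{-1}(0)$ of first-order equilibria is closed, and that $\dist(z,\mathcal E)\le C\dist(0,G(z))^2$ near each point of $\mathcal E$. This is metric subregularity of order two in the sense of \cite{MO}. The computation in Lemma~\ref{swap} gives $\dist(0,G(z\diamond z'))\le\ell\|z-z'\|$ for $z,z'\in\mathcal E$, so $\mathcal E$ satisfies \eqref{almost} with $\gamma=2$. Only this estimate and closedness were used in the proof of Theorem~\ref{third}(i). Hence equilibria joined by a rectifiable path in $\mathcal E$ are interchangeable.

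Our results on PLK exponents concern local and global minimizers and do not cover other stationary points. There the PLK condition, which constrains only points of higher cost, can be vacuous. For instance, $-(x-y)^2$ satisfies it with every exponent along the whole diagonal.

\end{document}
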